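# Optimal Value and Sparsity of Nonnegative Matrix Factorization with Alpha-Divergence for Low-Contrast Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic optimal value of nonnegative matrix factorization with the alpha-divergence, and the proportion of active constraints at its global optimal solutions, for a model of pure noise. The $M\times N$ data matrix, with $M\le N$ proportional, is constant up to weak Gaussian noise in its $\alpha$-th power. The inner dimension is $K=\lfloor N^\kappa\rfloor$ with $0<\kappa<1$. Apart from at most two critical values of $\kappa$, there are three phases, in which the normalized optimal decrease of the error is $(\sqrt M+\sqrt N)^2K$, $(M+N)K$ and $NK$. Both optimal factors are dense in the first two phases. In the third, a proportion $M/(M+N)$ of the variables is at the lower bound. This sparse phase occurs only for $\alpha<0$ and begins at $\kappa=\max\{1/2,1/(1-\alpha)\}$.

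**Keywords:** Nonnegative Matrix Factorization · Alpha-divergence · Sparsity · Random matrix · Phase transition

## 1 Introduction

Nonnegative Matrix Factorization (NMF) approximates a matrix $X$ by a product $WH^{\mathrm T}$ of nonnegative matrices with $K$ columns. Much of its appeal comes from the observation that the factors tend to be sparse although no penalty asks for this [1].

Nakatsu and Takahashi [2] gave a Newton-type algorithm for NMF with the alpha-divergence, in which all variables are bounded below by a small constant $\epsilon$. They proved that its limit points are stationary and tested it on a matrix with independent random entries. They also expected many variables to settle at $\epsilon$. Two questions remain. How small can the error be made on a random matrix? Are the best factors really sparse? Convergence theory does not answer them, and global optimization in NMF is NP-hard in general [3].

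Known explanations of sparsity mostly start from zeros in the data or from uniqueness and rigidity of exact factorizations [4–7]. For positive data, the closest work we know is by Kubjas, Robeva and Sturmfels [8]. They observed on small random matrices that likelihood maxima often lie on the boundary of the model. When one factor is fixed, nonnegativity is known to act like an $\ell_1$ constraint [9].

In this paper, we answer both questions for every real $\alpha$ when the Box–Cox transforms $(X_{ij}^\alpha-1)/\alpha$ are independent centered Gaussians. Their standard deviation $\sigma$ tends to zero slowly, for example $\sigma=(\log N)^{-3}$. Let $M\le N$ be proportional, let $K=\lfloor N^\kappa\rfloor$, and put

$$
\kappa_\alpha=\begin{cases}1/2,&\alpha\le-1,\\ 1/(1-\alpha),&-1<\alpha<0,\\ 1,&\alpha\ge0.\end{cases}
$$

The *gain* of a factorization is the amount by which its error is below that of the all-ones matrix. Theorems 1–3 give the following limits at global optimal solutions.

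| Phase | Range | Gain divided by $\sigma^2K/2$ | Proportion of variables equal to $\epsilon$ |
|---|---|---|---|
| I | $0<\kappa<1/2$ | $(\sqrt M+\sqrt N)^2$ | $0$ |
| II | $1/2<\kappa<\kappa_\alpha$ | $M+N$ | $0$ |
| III | $\kappa_\alpha<\kappa<1$ | $N$ | $M/(M+N)$ |

Thus, in this model, the Kullback–Leibler, Hellinger and Pearson divergences have no sparse phase, whereas every negative $\alpha$ has one. In each phase an explicit factorization is asymptotically optimal. In Phase II, each of its components fits a row and a column of the noise, at the price of one huge entry where they cross. We show that such entries are unavoidable: the optimal product has an entry of size at least $N^{2\kappa-1-o(1)}$, although all entries of $X$ tend to $1$.

*Notation:* $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$ are the Frobenius, entrywise $\ell_1$ and operator norms, and $s_j(\cdot)$ is the $j$-th largest singular value. $J$ is an all-ones matrix and $\mathbf 1$ an all-ones vector. A *frame* is a matrix with orthonormal columns. $\Pi_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. Given subspaces $\mathcal U\subset\mathbb R^M$ and $\mathcal V\subset\mathbb R^N$, the *blocks* of a matrix $A$ are

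$$
A_{11}=\Pi_{\mathcal U}A\Pi_{\mathcal V},\quad A_{12}=\Pi_{\mathcal U}A\Pi_{\mathcal V^\perp},\quad A_{21}=\Pi_{\mathcal U^\perp}A\Pi_{\mathcal V},\quad A_{22}=\Pi_{\mathcal U^\perp}A\Pi_{\mathcal V^\perp}.
$$

We put $L=\log N$, $\delta=L^{-2}$ and $\tau=\sqrt M+\sqrt N$. We write $A\approx B$ if $\|A-B\|=o(\sqrt{NK})$. Positive constants $c,C$ do not depend on $N$. "With high probability" (w.h.p.) means with probability tending to one. "With overwhelming probability" (w.o.p.) means that the failure probability decays faster than every power of $N$. Error terms are uniform over the factorizations under consideration.

## 2 Alpha-Divergence Based Factorization of a Random Matrix

### 2.1 Optimization Problem

We consider the problem

$$
\begin{array}{ll}\text{minimize}&D_\alpha(X\,\|\,WH^{\mathrm T})=\sum_{i,j}d\big(X_{ij},(WH^{\mathrm T})_{ij}\big)\\ \text{subject to}&W\in[\epsilon,\infty)^{M\times K},\quad H\in[\epsilon,\infty)^{N\times K},\end{array}\tag{1}
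$$

where

$$
d(x,y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)}.
$$

The cases $\alpha\in\{0,1\}$ and $y=0$ are defined by limits, with $+\infty$ allowed. The following assumption is in force throughout.

**Assumption 1.** The numbers $\alpha\in\mathbb R$ and $\kappa\in(0,1)$ are fixed. As $N\to\infty$,

$$
M\le N,\quad M/N\to\rho\in(0,1],\quad K=\lfloor N^\kappa\rfloor,\quad 0\le\epsilon\le N^{-2},\quad \sigma=N^{-o(1)},\quad \sigma=O(L^{-3}).
$$

The matrix $G$ has independent standard normal entries, $Z=\sigma G$, and $X_{ij}=(1+\alpha Z_{ij})^{1/\alpha}$. For $\alpha=0$, $X_{ij}=e^{Z_{ij}}$.

W.o.p. $\max|G_{ij}|\le L$, and then $X$ is well defined and positive. On the complementary event we set $X=J$. The choice $\epsilon=0$ gives ordinary NMF.

We always write $Y=WH^{\mathrm T}$, and $w_k,h_k$ for the columns of $W,H$. A variable is *free* if it exceeds $\epsilon$. The numbers of free variables in $W$ and $H$ are $n_W$ and $n_H$. The minimum in (1) is attained: $Y$ is bounded on level sets, and so are the factors, after rescaling their columns if $\epsilon=0$.

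### 2.2 Properties of Gaussian Matrices

We use the following standard facts [10–12].

**(G1)** A 1-Lipschitz function $f$ of a standard Gaussian vector has variance at most $1$, and $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/2}$. Hence, given $e^{o(NK)}$ such functions, w.o.p. all of them are within $o(\sqrt{NK})$ of their means.

**(G2)** For an $m\times n$ standard Gaussian matrix with $m\le n$, $\mathbb Es_1\le\sqrt n+\sqrt m$ and $\mathbb Es_m\ge\sqrt n-\sqrt m$. Its two frames of singular vectors can be chosen uniformly distributed and independent of each other and of the singular values.

**(G3)** By the Marchenko–Pastur law, w.h.p. $s_j(G)=(1+o(1))\tau$ if $j=o(N)$. For fixed $\gamma>0$, w.h.p. $s_j(G)\le(1-c(\gamma))\tau$ for $j\ge\gamma N$.

**(G4)** (Sudakov–Fernique inequality.) Of two Gaussian processes with the same mean function, the one whose increments all have larger variance has the larger expected supremum.

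We also use $|\langle A,B\rangle|\le\|A\|_{\rm op}\sqrt{\operatorname{rank}B}\,\|B\|$ without comment.

### 2.3 Properties of the Objective Function

Let $\varphi(y)=d(1,y)$. A direct calculation expresses the gain as

$$
\Gamma(Y):=D_\alpha(X\|J)-D_\alpha(X\|Y)=\sum_{i,j}\big[Z_{ij}(Y_{ij}-1)-(1+\alpha Z_{ij})\varphi(Y_{ij})\big].\tag{2}
$$

Let $\Gamma^*$ be its maximum over the feasible region. Since $J$ is a feasible product, $\Gamma^*\ge0$. We call a feasible point with $\Gamma(Y)\ge0$ a *candidate*.

We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''(y)=y^{-\alpha-1}$. With $p=1/\kappa_\alpha\in[1,2]$, it follows that

$$
\varphi(1+t)=(1+O(1/L))\,t^2/2\quad(|t|\le1/L),\qquad \varphi(1+t)\ge c\min\{t^2,|t|^p\}\quad(t\ge-1).\tag{3}
$$

If $\alpha>-1$, then also $\varphi(y)\le Cy^p\log y$ for $y\ge2$.

An entry with $|Y_{ij}-1|>1/L$ is called an *outlier*. The next lemma removes the outliers and compares the gain with the quadratic function

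$$
q(E)=2\langle G,E\rangle-\|E\|^2 .
$$

**Lemma 1.** There are a number $\eta=O(1/L)$ and a deterministic set $\mathcal S$ of at most $e^{CNK/L^2}$ matrices for which the following holds w.o.p. Every candidate satisfies $\|Y\|_1\le2N^2$ and has $o(NK)$ outliers. The matrix $\Delta=(1-\eta)(Y-J)/\sigma$, which has rank at most $K+1$, can be written as $\Delta=E+S$ with $S\in\mathcal S$ and

$$
\|E\|^2\le CNKL,\qquad \sum_{i,j}\big(|S_{ij}|+|S_{ij}|^p\big)\le N^{1+o(1)}K,\tag{4}
$$

$$
2(1-\eta)\Gamma(Y)/\sigma^2\le q(E)+o(NK).\tag{5}
$$

*Proof.* Put $\Phi=\sum\varphi(Y_{ij})$. For a candidate, (2) gives $\Phi/2\le\langle Z,Y-J\rangle$. By (3), the right-hand side is at most $\sigma L(N^2+C\Phi)$. Hence $\Phi\le N^2$, and all entries of $Y$ are below $N^3$.

The matrices of rank at most $K$ with entries in $[0,N^3]$ have a $(1/N)$-net of size $N^{CNK}$, obtained by rounding their singular value decompositions. Let $T_{ij}=\min\{Y_{ij}-1,1\}$. A union bound over the net shows that w.o.p., for all such $Y$,

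$$
\langle G,T\rangle\le C\sqrt{NKL}\,(\|T\|+1).
$$

By (3), both $\|T\|^2$ and $\|Y-J-T\|_1$ are at most $C\Phi$. Thus $\Phi/2\le C\sigma\sqrt{NKL}(\sqrt\Phi+1)+C\sigma L\Phi$, which yields

$$
\Phi\le C\sigma^2NKL.
$$

Therefore $\|Y\|_1\le MN+N\|T\|+C\Phi\le2N^2$, and there are at most $CL^2\Phi\le CNK/L^3$ outliers.

Let $S$ equal $\Delta$, rounded to a multiple of $N^{-2}$, on the outliers, and let it vanish elsewhere. There are at most $e^{CNK/L^2}$ possibilities for $S$. On an outlier, $t=Y_{ij}-1$ satisfies $|t|+|t|^p\le CL\varphi(Y_{ij})$. Together with (3), this gives (4).

Since $\sigma L^2\to0$, outliers contribute nonpositive terms to (2). For a suitable $\eta=O(1/L)$, every other term is at most

$$
Z_{ij}t-\frac{1-\eta}{2}t^2=\frac{\sigma^2}{2(1-\eta)}\big(2G_{ij}E_{ij}-E_{ij}^2\big).
$$

The rounding changes $q(E)$ by $O(L)$, so (5) follows. □

## 3 Optimal Value

Let $\Lambda$ denote $\tau^2$ in Phase I, $M+N$ in Phase II, and $N$ in Phase III. Our goal in this section is to show that $\Gamma^*\sim\sigma^2\Lambda K/2$.

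### 3.1 Three Explicit Factorizations

The constructions are a truncated singular value decomposition, a variant of the skeleton approximation [13] with an inflated corner, and a copy of $K-1$ rows.

**Lemma 2.** In each phase, w.h.p. $\Gamma^*\ge(1-o(1))\sigma^2\Lambda K/2$.

*Proof.* In Phases I and II we take $W=J/\sqrt K+\tilde W$ and $H=J/\sqrt K+\tilde H$, where $\tilde W\mathbf 1=0$ and $\tilde H\mathbf 1=0$. Then $Y-J=\tilde W\tilde H^{\mathrm T}$. The point is feasible if all entries of $\tilde W,\tilde H$ are at least $-1/(2\sqrt K)$.

*Phase I.* Let $A\Sigma B^{\mathrm T}$ consist of the first $K-1$ terms of the singular value decomposition of $G$. Let $O$ be a fixed $K\times(K-1)$ frame orthogonal to $\mathbf 1$, and set

$$
\tilde W=\sqrt\sigma A\Sigma^{1/2}O^{\mathrm T},\qquad \tilde H=\sqrt\sigma B\Sigma^{1/2}O^{\mathrm T}.
$$

Given $\Sigma$, each column is uniform on a sphere of radius at most $\sqrt{\sigma s_1(G)}$. So w.h.p. all entries are at most $LN^{-1/4}$ in absolute value. Because $\kappa<1/2$, the point is feasible and has no outliers. Its gain is $(1+o(1))\sigma^2\|\Sigma\|^2/2$, and (G3) applies.

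*Phase II.* Let $R_1$ be the upper right $K\times(N-K)$ submatrix of $Z$, and $R_2$ the lower left $(M-K)\times K$ submatrix. With the $K\times K$ projector $P=I-J/K$, set

$$
\tilde W=\begin{pmatrix}\frac{\sqrt K}{2}P\\ \frac{2}{\sqrt K}R_2P\end{pmatrix},\quad
\tilde H=\begin{pmatrix}\frac{\sqrt K}{2}P\\ \frac{2}{\sqrt K}R_1^{\mathrm T}P\end{pmatrix},\quad\text{so that}\quad
Y-J=\begin{pmatrix}\frac K4P&PR_1\\ R_2P&\frac4KR_2PR_1\end{pmatrix}.
$$

This point is feasible, and only the upper left corner contains outliers. The two off-diagonal parts contribute

$$
(1+o(1))\big(\|PR_1\|^2+\|R_2P\|^2\big)/2=(1+o(1))\sigma^2(M+N)K/2
$$

to (2). The lower right part has rank at most $K$ and norm $O(\sigma^2N/\sqrt K)$. It contributes $o(\sigma^2NK)$ because $\kappa>1/2$. The corner of $Y$ has diagonal entries $(K+3)/4$ and other entries $3/4$. It contributes $O(K^{1+p}L)$, which is $o(\sigma^2NK)$ because $\kappa p<1$.

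*Phase III.* Let the columns of $H$ be the first $K-1$ rows of $J+Z$ and the vector $\mathbf 1$. Let row $i$ of $W_0$ be the unit vector with index $\min\{i,K\}$. The product $W_0H^{\mathrm T}$ has gain $(1+o(1))\sigma^2NK/2$. Replacing $W_0$ by the feasible matrix $W_0+\epsilon J$ changes each entry of the product by at most $2K\epsilon$, and the gain by $O(K)$. □

### 3.2 An Upper Bound from the Rank

For the squared error, the bound $\tau^2K$ would follow from the Eckart–Young theorem. Here $E$ is not of low rank, and the second construction shows that outliers can be useful. We prove that they cannot improve on the singular value decomposition.

**Lemma 3.** W.o.p., every candidate satisfies $q(E)\le\tau^2K+o(NK)$. If moreover $q(E)\ge\tau^2K-o(NK)$, then there are frames $U,V$ with $k=K+1$ columns such that

$$
E\approx UU^{\mathrm T}G\approx GVV^{\mathrm T},\qquad \min\{\|U^{\mathrm T}G\|^2,\|GV\|^2\}\ge\tau^2K-o(NK).
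$$

*Proof.* Let $r=\lceil KL^3\rceil$, so that $r=o(N)$ and $r^2=o(NK)$. Take blocks with respect to the spaces $\mathcal U,\mathcal V$ spanned by the first $r$ left and right singular vectors of $S$. Then $S=S_{11}+S_{22}$. As $S$ is within $\|E\|$ of a matrix of rank at most $k$,

$$
\|S_{22}\|\le\|E\|,\qquad \|S_{22}\|_{\rm op}\le\|E\|/\sqrt{r-k}\le C\sqrt N/L.
$$

Since $\Delta_{22}$ has rank at most $k$ and norm at most $2\|E\|$, we get $\langle\Delta_{22},S_{22}\rangle=o(NK)$. A union bound over $\mathcal S$ gives $|\langle G,S_{22}\rangle|\le C\|S_{22}\|\sqrt{NK}/L=o(NK)$. Consequently,

$$
q(E)=q(E_{11})+q(\Delta_{12})+q(\Delta_{21})+q(\Delta_{22})-\|S_{22}\|^2+o(NK).\tag{6}
$$

Choose a frame $U=(u_1,\dots,u_k)$ in $\mathcal U^\perp$ whose span contains the columns of $\Pi_{\mathcal U^\perp}\Delta$. Choose a frame $V=(v_1,\dots,v_k)$ in $\mathcal V^\perp$ whose span contains the rows of $\Delta\Pi_{\mathcal V^\perp}$. Rotate them so that $U^{\mathrm T}GV$ is diagonal with entries $t_j\ge0$.

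The maximum of $q$ on a subspace is the squared norm of the projection of $G$ onto it. So the first four terms in (6) are at most

$$
\|G_{11}\|^2,\qquad \|G_{12}V\|^2,\qquad \|U^{\mathrm T}G_{21}\|^2,\qquad \sum_jt_j^2,\tag{7}
$$

respectively. We bound these uniformly over $\mathcal S$ by (G1). The first is $o(NK)$ because $\mathbb E\|G_{11}\|\le r$.

Let $x(u)$ be the length of the projection of $u$ onto the column space of $G_{21}$. Let $y(v)$ be the length of the projection of $v$ onto the row space of $G_{12}$. Put $x_j=x(u_j)$ and $y_j=y(v_j)$. The function $\big(\sum_{j\le k}(s_j(G_{12})-\sqrt N)_+^2\big)^{1/2}$ is 1-Lipschitz, and its mean is at most $\sqrt k(\sqrt r+1)$ by (G2). Truncating the singular values of $G_{12}$ at $\sqrt N$, and likewise those of $G_{21}$ at $\sqrt M$, gives

$$
\|G_{12}V\|^2\le N\sum_jy_j^2+o(NK),\qquad \|U^{\mathrm T}G_{21}\|^2\le M\sum_jx_j^2+o(NK).\tag{8}
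$$

For the last quantity in (7), fix $S$ and condition on $G_{12},G_{21}$, which are independent of $G_{22}$. For unit vectors $u\in\mathcal U^\perp$ and $v\in\mathcal V^\perp$, define

$$
\mu(u,v)=\sqrt{M(1-x(u)^2)}+\sqrt{N(1-y(v)^2)}.
$$

We have $\|uv^{\mathrm T}-u'v'^{\mathrm T}\|^2\le\|u-u'\|^2+\|v-v'\|^2$. Hence (G4), with independent standard Gaussian vectors $\xi,\xi'$, shows that

$$
\mathbb E\sup_{u,v}\big[u^{\mathrm T}G_{22}v-\mu(u,v)\big]\le\mathbb E\sup_{u,v}\big[\xi^{\mathrm T}u+\xi'^{\mathrm T}v-\mu(u,v)\big]\le2\sqrt r+2.
$$

The last step splits $u$ and $v$ along the two $r$-dimensional spaces that define $x$ and $y$. It follows that the supremum of $\big(\sum_j(u_j^{\mathrm T}G_{22}v_j-\mu(u_j,v_j))_+^2\big)^{1/2}$ over all frames has mean at most $\sqrt k(2\sqrt r+3)$. It is 1-Lipschitz in $G_{22}$. Therefore $\sum t_j^2\le\sum\mu(u_j,v_j)^2+o(NK)$.

Adding these bounds, we obtain

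$$
\begin{aligned}q(E)&\le\sum_{j\le k}\Big[M+N+2\sqrt{MN(1-x_j^2)(1-y_j^2)}\Big]+o(NK)\\&\le\tau^2K-\sqrt{MN}\sum_j(x_j^2+y_j^2)+o(NK).\end{aligned}
$$

This proves the first claim.

If $q(E)\ge\tau^2K-o(NK)$, then $\sum(x_j^2+y_j^2)=o(K)$. By (8), the first three quantities in (7) are $o(NK)$. Each $B\in\{E_{11},\Delta_{12},\Delta_{21}\}$ then satisfies $q(B)\le o(NK)-\|B\|^2/2$. Also,

$$
q(\Delta_{22})=\|U^{\mathrm T}G\|^2-\|UU^{\mathrm T}G-\Delta_{22}\|^2,\qquad \|U^{\mathrm T}G\|^2\le\tau^2K+o(NK).
$$

So (6) forces $E\approx\Delta_{22}\approx UU^{\mathrm T}G$ and the lower bound on $\|U^{\mathrm T}G\|^2$. The argument for $V$ is the same. □

### 3.3 An Upper Bound from Nonnegativity

Nonnegativity enters through the identity $\sum_k\|w_k\|_1\|h_k\|_1=\|Y\|_1$. It implies that the spread-out parts of the factors have a product of small nuclear norm. The nuclear norm was used in a related way for bounds on the nonnegative rank in [14].

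In Lemmas 4 and 6 we rescale each pair $w_k,h_k$, keeping $w_kh_k^{\mathrm T}$ fixed, so that all entries are at most $2N$. This is possible when $\|Y\|_1\le2N^2$.

**Lemma 4.** There is a deterministic family of $e^{o(NK)}$ pairs $(\mathcal U,\mathcal V)$ of subspaces, of dimensions at most $K+o(K)$, with the following property. For every feasible point with $\|Y\|_1\le2N^2$, one of the pairs gives

$$
\|\Delta_{22}\|\le N^{1+o(1)}/\sqrt K.
$$

*Proof.* Write $w_k=w_k'+w_k''$, where $w_k'$ retains the $\lceil\delta N\rceil$ largest entries. Split $h_k$ in the same way. Then $\|w_k''\|\le\|w_k\|_1/\sqrt{\delta N}$, and similarly for $h_k''$. Hence $T=\sum_kw_k''h_k''^{\mathrm T}$ has nuclear norm at most $\|Y\|_1/(\delta N)\le2N/\delta$. Removing its first $\lceil\delta K\rceil$ singular terms leaves a matrix of Frobenius norm at most $2N/(\delta\sqrt{\delta K})$.

We have

$$
Y-J=\sum_kw_k'h_k^{\mathrm T}+\sum_kw_k''h_k'^{\mathrm T}+T-J.
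$$

Let $\mathcal U$ be spanned by $\mathbf 1$, the vectors $w_k'$ and the removed left singular vectors. Let $\mathcal V$ be spanned by the vectors $h_k'$. Only the remainder of $T$ contributes to $(Y-J)_{22}$.

Rounding the spanning vectors to a sufficiently fine grid of mesh $N^{-C}$ adds at most $1$ to the bound. These vectors have $O(\delta NK)$ nonzero coordinates in total. Their positions and rounded values can be chosen in $e^{O(\delta NKL)}=e^{o(NK)}$ ways. Division by $\sigma$ finishes the proof. □

When $\kappa>1/2$, the block $\Delta_{22}$ is negligible, so the gain comes from $\Delta_{12}$ and $\Delta_{21}$. These two blocks must share the available rank unless $\Delta_{11}$ is very large.

**Lemma 5.** Let $\kappa>1/2$. There is a deterministic family of $e^{o(NK)}$ pairs $(\mathcal U',\mathcal V')$ such that w.o.p. every candidate has a pair, of dimensions $k_1,k_2\le K+o(K)$, with

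$$
q(E)\le Nk_1+Mk_2-\max\big\{\|\Pi_{\mathcal U'}(G-E)\|^2,\|(G-E)\Pi_{\mathcal V'}\|^2\big\}+o(NK).\tag{9}
$$

If $s_{\lceil\delta K\rceil}(\Delta)\le KN^{-c}$ for a fixed $c>0$, then in addition

$$
k_1+k_2\le\operatorname{rank}\Delta+o(K).\tag{10}
$$

In Phase III, (10) holds for every candidate.

*Proof.* Take the blocks of Lemma 4 and put $b=\sqrt N/L$. Let $\mathcal U'\subset\mathcal U$ and $\mathcal V''\subset\mathcal V^\perp$ be spanned by the left and right singular vectors of $\Delta_{12}$ with singular values at least $b$. Let $\mathcal V'\subset\mathcal V$ be spanned by the right singular vectors of $\Delta_{21}$ with singular values at least $b$.

We first prove (10). Decreasing $c$ if necessary, we may assume $\lambda:=KN^{-c}\ge b$. Consider the vectors $z=x+y$ with $x\in\mathcal V'$ and $y\in\mathcal V''$ that satisfy two conditions:

- $x$ is orthogonal to the first $\lceil\delta K\rceil$ right singular vectors of $\Delta$;
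- $z$ is orthogonal to the first $\lceil\delta K\rceil$ right singular vectors of $\Delta_{22}$.

They form a space of dimension at least $k_1+k_2-2\lceil\delta K\rceil$. Let $t$ be the norm of

$$
(\Delta-\Delta_{22})z=(\Delta_{11}x+\Delta_{12}y)+\Delta_{21}x.
$$

The two summands are orthogonal, so $b\|x\|\le t$ and $b\|y\|\le t+\lambda\|x\|$. Thus

$$
t\ge\frac{b^2}{3\lambda}\|z\|=\frac{N^{1+c-o(1)}}K\|z\|,\qquad\text{while}\qquad\|\Delta_{22}z\|\le\frac{\|\Delta_{22}\|}{\sqrt{\delta K}}\|z\|\le\frac{N^{1+o(1)}}K\|z\|.
$$

Hence $\Delta$ is injective on this space, which proves (10).

For $1\le p\le2$ we have $\sum_js_j(S)^p\le\sum_{i,j}|S_{ij}|^p$. With $l=\lfloor\delta K/2\rfloor$, (4) therefore gives

$$
s_{\lceil\delta K\rceil}(\Delta)\le s_l(E)+s_l(S)\le N^{1/2+o(1)}+N^{1/p+o(1)}=N^{\kappa_\alpha+o(1)}.
$$

So the hypothesis of (10) holds when $\kappa>\kappa_\alpha$.

To prove (9), replace $\mathcal U'$ and $\mathcal V'$ by subspaces of $\mathcal U$ and $\mathcal V$ of the same dimensions, taken from nets of mesh $N^{-C}$. This multiplies the size of the family by $N^{O(K^2)}=e^{o(NK)}$. The matrix

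$$
R=\Delta_{22}+(I-\Pi_{\mathcal U'})\Delta_{12}+\Delta_{21}(I-\Pi_{\mathcal V'})
$$

has rank $O(K)$ and norm $O(\sqrt{NK}/L)$. By (4), $q(E)=q(E-R)+o(NK)$. Moreover, $E-R$ belongs to

$$
\mathcal L=\mathcal U\otimes\mathcal V+\mathcal U'\otimes\mathbb R^N+\mathbb R^M\otimes\mathcal V'+\mathbb RS.
$$

This space has dimension at most $Nk_1+Mk_2+o(NK)$ and is one of $e^{o(NK)}$ deterministic spaces. By (G1),

$$
\begin{aligned}q(E-R)&=\|\Pi_{\mathcal L}G\|^2-\|\Pi_{\mathcal L}(G-E+R)\|^2\\&\le Nk_1+Mk_2-\|\Pi_{\mathcal L}(G-E)\|^2+o(NK).\end{aligned}
$$

Since $\mathcal L$ contains $\mathcal U'\otimes\mathbb R^N$ and $\mathbb R^M\otimes\mathcal V'$, (9) follows. □

**Theorem 1.** Under Assumption 1, w.h.p. the optimal value of (1) is

$$
D_\alpha(X\|J)-(1+o(1))\frac{\sigma^2K}{2}\times\begin{cases}(\sqrt M+\sqrt N)^2,&\text{if } \kappa<1/2,\\ M+N,&\text{if } 1/2<\kappa<\kappa_\alpha,\\ N,&\text{if } \kappa>\kappa_\alpha.\end{cases}
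$$

*Proof.* Lemma 2 bounds $\Gamma^*$ from below. By (5), it remains to show $q(E)\le\Lambda K+o(NK)$. This follows from Lemma 3 in Phase I, from (9) in Phase II, and from (9), (10) and $M\le N$ in Phase III. These upper bounds hold w.o.p. □

## 4 Sparsity of Optimal Solutions

Fix any sequence $\gamma_N\to0$. A feasible point is *nearly optimal* if $\Gamma(Y)\ge(1-\gamma_N)\Gamma^*$. By (5) and Theorem 1, w.h.p. all such points satisfy

$$
q(E)\ge\Lambda K-o(NK).\tag{11}
$$

### 4.1 The Dense Phases

A nearly optimal point reproduces certain projections of the noise almost exactly. The next lemma shows that this takes one free variable for each number reproduced.

**Lemma 6.** Let $U$ be a fixed $M\times k$ frame with $k\le2K$. Let $\Xi$ be a $k\times N$ random matrix that is either standard Gaussian or $\tau$ times the transpose of a uniformly random frame. For every $\gamma>0$ there is $\beta=\beta(\gamma)>0$ such that, for large $N$, the following holds with probability at least $1-e^{-NK}$. For all feasible points with $\|Y\|_1\le2N^2$ and all $S\in\mathcal S$,

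$$
\|U^{\mathrm T}(\Delta-S)-\Xi\|\le\beta\sqrt{NK}\quad\Longrightarrow\quad n_H\ge kN-\gamma NK.
$$

The transposed statement holds with the conclusion $n_W\ge kM-\gamma NK$.

*Proof.* After rescaling, $H=\tilde H+\mathbf 1f^{\mathrm T}$, where $f$ lists the rescaled lower bounds and $\tilde H$ vanishes outside the free positions. Then

$$
U^{\mathrm T}(\Delta-S)=B\tilde H^{\mathrm T}+a\mathbf 1^{\mathrm T}-U^{\mathrm T}S
$$

for some $B\in\mathbb R^{k\times K}$ and $a\in\mathbb R^k$ with entries at most $N^C$ in absolute value. Round $B$ and $a$ so that the right-hand side changes by at most $1$ in norm.

There are at most $N^{CK^2}2^{NK}|\mathcal S|\le e^{NK}$ choices of the rounded values, the free positions and $S$. For each choice, varying $\tilde H$ traces out part of an affine space of dimension at most $n_H$. If $n_H<kN-\gamma NK$, its codimension exceeds $\gamma NK$. For small $\beta$, a standard Gaussian matrix is within $2\beta\sqrt{NK}$ of such a space with probability at most

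$$
(C\beta/\sqrt\gamma)^{\gamma NK}\le e^{-3NK}.
$$

A union bound proves the Gaussian case.

For the other case, write a standard Gaussian matrix as $\Xi'=(\Xi'\Xi'^{\mathrm T})^{1/2}V^{\mathrm T}$. Here $V$ is a uniform frame independent of the first factor. By (G1) and (G2), $\|\Xi'-\sqrt NV^{\mathrm T}\|\le Ck=o(\sqrt{NK})$ on an event of probability at least $1/2$ that depends only on the first factor. Since $\tau\ge\sqrt N$, rescaling the affine space shows that $\tau V^{\mathrm T}$ is within $\beta\sqrt{NK}+1$ of it with probability at most $2e^{-3NK}$. The same union bound applies. □

Lemma 6 can be applied to $e^{o(NK)}$ pairs $(U,\Xi)$ at once. For such a family, w.h.p.

$$
U^{\mathrm T}E\approx\Xi\quad\Longrightarrow\quad n_H\ge kN-o(NK).\tag{12}
$$

**Theorem 2.** Suppose that Assumption 1 holds, and that $\kappa<1/2$ or $1/2<\kappa<\kappa_\alpha$. Then w.h.p. every nearly optimal point of (1), and in particular every global optimal solution, has only $o(NK)$ variables equal to $\epsilon$. If $1/2<\kappa<\kappa_\alpha$, every such point also satisfies

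$$
\max_{i,j}(WH^{\mathrm T})_{ij}\ge N^{2\kappa-1-o(1)}.
$$

*Proof.* *Phase I.* By (11) and Lemma 3, there is a frame $U$ with $k=K+1$ columns such that $E\approx UU^{\mathrm T}G$ and $\|U^{\mathrm T}G\|^2\ge\tau^2K-o(NK)$. Let $A_m,B_m$ consist of the first $m$ left and right singular vectors of $G$.

By (G3), $\|U-A_mA_m^{\mathrm T}U\|^2=o(K)$ when $m=\lceil\gamma N\rceil$, for every small fixed $\gamma>0$. The same therefore holds for a deterministic sequence $m\ge k$ with $m/N\to0$ slowly enough. Taking the polar factor of $A_m^{\mathrm T}U$, we obtain an $m\times k$ frame $O$ with $\|U-A_mO\|=o(\sqrt K)$.

We may take $O$ from a deterministic net of radius $(m/N)\sqrt K$. Its size is at most $(CN/m)^{mk}=e^{o(NK)}$. Using $\|G\|_{\rm op}=O(\sqrt N)$ and (G3), we get

$$
(A_mO)^{\mathrm T}E\approx U^{\mathrm T}G\approx(A_mO)^{\mathrm T}G\approx\tau(B_mO)^{\mathrm T}.
$$

Conditionally on $A_m$, the frames $A_mO$ are fixed and each $B_mO$ is uniform. So (12) gives $n_H\ge NK-o(NK)$. The same argument with $V$ gives $n_W\ge MK-o(NK)$.

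*Phase II.* By (9) and (11), both $k_1$ and $k_2$ equal $K+o(K)$, and

$$
\Pi_{\mathcal U'}E\approx\Pi_{\mathcal U'}G,\qquad E\Pi_{\mathcal V'}\approx G\Pi_{\mathcal V'}.\tag{13}
$$

Apply (12) with $U$ an orthonormal basis of $\mathcal U'$ and $\Xi=U^{\mathrm T}G$, and its transpose with $\mathcal V'$. This gives

$$
n_H\ge Nk_1-o(NK),\qquad n_W\ge Mk_2-o(NK),\tag{14}
$$

which proves the first claim.

Finally, suppose that $\max Y_{ij}\le N^{2\kappa-1-c}$ for a fixed $c\in(0,2\kappa-1)$. By (4),

$$
\|\Delta\|^2\le2\|E\|^2+2\|S\|_1\max|S_{ij}|\le K^3N^{-c+o(1)}.
$$

Hence $s_{\lceil\delta K\rceil}(\Delta)\le KN^{-c/3}$. Then (10) contradicts $k_1+k_2=2K+o(K)$. □

### 4.2 The Sparse Phase

In Phase III we also need an upper bound on the number of free variables. Near optimality cannot give one, since all variables can be raised slightly at almost no cost. We use exact optimality and Stein's identity [15]. The idea of counting free parameters through this identity is familiar from shape-restricted regression [16].

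**Theorem 3.** Suppose that Assumption 1 holds, $\alpha<0$ and $\kappa>\kappa_\alpha$. Then w.h.p. every global optimal solution of (1) satisfies

$$
n_W+n_H=(1+o(1))NK.
$$

If $\rho<1$, then moreover $n_W=o(NK)$ and $n_H=(1-o(1))NK$.

*Proof.* *Lower bound.* By (9)–(11), w.h.p. every global optimal solution satisfies (13) and

$$
Nk_1+Mk_2=NK+o(NK),\qquad k_1+k_2=K+o(K).\tag{15}
$$

Hence (14) holds, and $n_W+n_H\ge NK-o(NK)$. If $\rho<1$, then (15) forces $k_2=o(K)$, so that $n_H\ge NK-o(NK)$. It therefore suffices to prove $n_W+n_H\le NK+o(NK)$. We note from (10) and (15) that $W$ and $H$ both have rank $K-o(K)$.

*Mean curvature of the optimal gain.* Write $\Gamma_Z(Y)$ for the right-hand side of (2), now defined for every real matrix $Z$. Let $F(Z)$ be its supremum over feasible products with entries at most $N^3$. Since $\alpha<0$, the function $\Gamma_Z(Y)$ is affine in $Z$ with coefficients bounded by $N^C$. Thus $F$ is convex and Lipschitz, and $0\le F(Z)\le N^C\|Z\|$.

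W.o.p. $F(Z)=\Gamma^*$. The upper bound in Theorem 1 also holds w.o.p., and the theorem applies with $(1+t)\sigma$ in place of $\sigma$. So for every fixed $t\ge0$,

$$
\mathbb EF((1+t)Z)=(1+o(1))(1+t)^2\sigma^2NK/2.\tag{16}
$$

By Alexandrov's theorem, $F$ has a second-order expansion almost everywhere. Its pointwise Hessian is positive semidefinite and is dominated by its distributional Hessian [17, Chap. 6]. Put $\Theta=\operatorname{tr}\nabla^2F(Z)$. Gaussian integration by parts and convexity give

$$
\sigma^2\,\mathbb E\Theta\le\mathbb E\langle Z,\nabla F(Z)\rangle\le\frac{\mathbb EF((1+t)Z)-\mathbb EF(Z)}t\qquad(t>0).
$$

Using (16) and then letting $t\to0$, we obtain

$$
\mathbb E\Theta\le(1+o(1))NK.\tag{17}
$$

*Contribution of the free variables.* Suppose that $F$ has a second-order expansion at $Z$, and that the high-probability events above hold. Let $(W,H)$ be any global optimal solution. Let $P$ and $Q$ range over matrices supported on the free positions of $W$ and $H$, and define

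$$
\begin{aligned}\mathcal T_1&=\{PH^{\mathrm T}: W^{\mathrm T}P=0,\ PH^{\mathrm T}\text{ vanishes on the outliers}\},\\ \mathcal T_2&=\{WQ^{\mathrm T}: WQ^{\mathrm T}\text{ vanishes on the outliers}\}.\end{aligned}
$$

The condition $W^{\mathrm T}P=0$ makes these spaces orthogonal. The maps $P\mapsto PH^{\mathrm T}$ and $Q\mapsto WQ^{\mathrm T}$ have kernels of dimension $o(NK)$, because both factors have rank $K-o(K)$. We have imposed $K^2+o(NK)=o(NK)$ linear conditions. Hence

$$
\dim\mathcal T_1+\dim\mathcal T_2\ge n_W+n_H-o(NK).
$$

Let $T\in\mathcal T_1\cup\mathcal T_2$. For small $|t|$, the matrix $Y+tT$ is a feasible product with entries below $N^3$. Thus $F(Z+tT)\ge\Gamma_{Z+tT}(Y+tT)$, with equality at $t=0$. Comparing the second-order terms yields

$$
\nabla^2F(Z)[T,T]\ge\sum_{T_{ij}\ne0}T_{ij}^2\big[2Y_{ij}^{-\alpha}-(1+\alpha Z_{ij})Y_{ij}^{-\alpha-1}\big]\ge(1-o(1))\|T\|^2,
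$$

since $Y_{ij}=1+O(1/L)$ wherever $T_{ij}\neq0$. Summing over orthonormal bases of $\mathcal T_1$ and $\mathcal T_2$ shows that w.h.p., for every global optimal solution,

$$
\Theta\ge n_W+n_H-o(NK)\ge NK-o(NK).\tag{18}
$$

The nonnegative random variable $\Theta/(NK)$ is therefore at least $1-o(1)$ w.h.p., and by (17) its mean is at most $1+o(1)$. So it tends to $1$ in probability. The first inequality in (18) now gives $n_W+n_H\le NK+o(NK)$. □

## 5 Conclusion

For data that are constant up to weak Gaussian noise, we have found the asymptotic optimal value of NMF with the alpha-divergence and the proportion of variables at the lower bound in its global optimal solutions. In this model the expected sparsity is present for $\kappa>\kappa_\alpha$. For $\alpha\ge0$ it is absent at every exponent $\kappa\in(0,1)$ other than $1/2$ (which we do not treat). For $\kappa>1/2$ the reason is that these divergences penalize large overestimates only mildly.

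The results do not cover the critical exponents or noise of constant relative size, such as the uniform entries used in [2]. They also do not describe stationary points whose gain is far from optimal. It remains open whether the Newton-type algorithm of [2], started at random, attains the gain in Theorem 1. In Phase II it could do so only by creating the large entries required by Theorem 2.
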